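\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\newtheorem{ex}{Example}

\newcommand{\calE}{\mathcal{E}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rsp}{rsp}
\DeclareMathOperator{\tridiag}{tridiag}

\title{Lower bounds for Gaussian Nystr\"om corrections of indefinite\\ Schur complement errors without spectral gaps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

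\begin{abstract}
Liang and Huang precondition double saddle-point systems with a Schur complement approximation whose symmetric indefinite error is corrected by a Nystr\"om approximation from $k$ random samples. For Gaussian samples, we prove lower bounds on the error that remains. Suppose that, as the order $m$ grows, the eigenvalues of the initial error fill an interval $[-a,b]$ with $a,b>0$ and have a limiting distribution with no atom at zero, and that $k/m\to\theta<1$. Then the spectral norm of the remaining error is asymptotically at least the harmonic mean of $a$ and $b$, whatever deterministic shift is added to the core matrix. For bounded shifts and $\theta>0$, we find the best lower bound in terms of $a$, $b$ and $\theta$, and the exact sampling ratio from which the error diverges. For the Poisson control problem with bilinear elements, this ratio is less than $3/8$. With probability tending to one, the corrected Schur complement is indefinite at every larger $\theta<1$, and at no $\theta<1$ does the correction reduce the relative error. A dimension-free version covers spectra that decay at most polynomially and have vanishing relative gaps on both sides of zero. For these, an error of the order of the $k$th singular value has probability exponentially small in $k$.
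\end{abstract}

\noindent\textbf{AMS classification.} 65F08, 65F55, 60B20.

\section{Introduction}\label{sec:intro}

Discretized optimal control problems \cite{RDW} lead to linear systems with the double saddle-point matrix
\begin{equation}\label{eq:system}
\begin{pmatrix} A&0&B^T\\ 0&E&C\\ B&C^T&0\end{pmatrix},
\end{equation}
where $A$ and $E$ are symmetric positive definite (SPD). Block preconditioners for \eqref{eq:system} need an SPD approximation $Q$ of the Schur complement $T=BA^{-1}B^T+C^TE^{-1}C\in\R^{m\times m}$. Liang and Huang \cite[Algorithm 1]{LH} approximate the second term in two stages. They first replace $E$ by its diagonal part $E_D$, which leaves the error
\begin{equation}\label{eq:defect}
\Delta=C^T(E^{-1}-E_D^{-1})C .
\end{equation}
They then draw a sketch $\Omega\in\R^{m\times k}$ and add a Nystr\"om approximation of $\Delta$. The core matrix, the correction and the remaining error are
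\begin{equation}\label{eq:nys}
Z=\Omega^T\Delta\Omega+\varepsilon I,\qquad
\widehat\Delta=\Delta\Omega Z^{-1}\Omega^T\Delta,\qquad
\calE=\Delta-\widehat\Delta .
\end{equation}
As in the error analysis of \cite{LH}, we take $\Omega$ to be standard Gaussian and the solves with $E$ to be exact. The shift $\varepsilon$ may be any real number that does not depend on $\Omega$. It is $0$ in the analysis of \cite{LH} and $10^{-8}$ in the experiments.

Order the eigenvalues of $\Delta$ so that $|\lambda_1|\ge\dots\ge|\lambda_m|$. For a certain event $\Psi$, Liang and Huang \cite[Theorem 3.1]{LH} proved that
\begin{equation}\label{eq:LH}
\EE\big[\,\|\calE\|\mid\Psi\,\big]\le|\lambda_k|+2\sqrt{2|\lambda_k\lambda_{k+1}|}+2|\lambda_{k+1}| ,
\end{equation}
and they bounded the probability of $\Psi$ from below when $|\lambda_k/\lambda_{k+1}|$ is large. In their Poisson control example, however, the eigenvalues of $\Delta$ sample a continuous function that changes sign, so there is no such gap. This raises two questions. Can $\Psi$ be replaced by an event that is likely without a gap? And how much of the error \eqref{eq:defect} can be removed by enlarging the sketch or tuning the shift?

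For positive semidefinite matrices no gap is needed. Frangella, Tropp and Udell \cite{FTU} bounded the expected spectral norm error by the tail of the spectrum, and Epperly and Webber \cite{EW} obtained sharp worst-case bounds. For indefinite matrices, Nakatsukasa and Park \cite{NP} exhibited a $2\times2$ matrix and sketches for which the error is arbitrarily large. They also observed instability with Gaussian sketches, and proved a conditional bound for a variant with a projected core. Further experiments appear in \cite[Section 20.2]{Ep}. Recent upper bounds concern column sampling with a modified core: Chen et al.\ \cite{CNNP} obtain the core from a sketched least-squares problem, and Bhattacharjee, Musco and Rutkowski \cite{BMR} truncate it. We know of no earlier lower bound for \eqref{eq:nys} that applies to every indefinite matrix without spectral gaps.

Our method comes from random matrix theory. The inverse of $\calE$ is a matrix of Mar\v{c}enko--Pastur type \cite{MP} when $\varepsilon\neq0$, and corresponds to a random compression of $\Delta^{-1}$ when $\varepsilon=0$. The limiting spectral distributions of these models are described by a subordination function, which also determines their supports \cite{SC,NS,Hu}. In related models, the same function locates outliers \cite{BBCF}. LeJeune et al.\ \cite{LPJBT} used equations of this kind to study sketches of semidefinite matrices. The function $w$ of Section~\ref{sec:gaps} is a finite-dimensional counterpart of the subordination function, and we analyze it by the classical device of deleting one row. The principle that such a function sends gaps to gaps is due to these works. We prove a form of it that has a dimension-free exponential probability bound, takes individual eigenvalues into account, and needs no bound on $\Delta^{-1}$. It has the following consequences.

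\begin{itemize}
\item \emph{A gap is necessary.} If the reciprocals of the eigenvalues of $\Delta$ leave no gap of length $1/t$ in an explicit window, where $t=\tau|\lambda_{4k}|>0$ and $\tau\ge1$, then $\PP(\|\calE\|\le t)\le805\tau^2e^{-k/(1600\tau^2)}$ (Theorem~\ref{thm:gap}). In particular, let $|\lambda_{4j}/\lambda_j|$ be bounded below, and let the ratios of consecutive eigenvalues of each sign tend to one. Then, for large $k$ and sufficiently large $m$, \eqref{eq:LH} can hold only on an event of exponentially small probability.

\item \emph{The best lower bound for a spectrum that fills an interval.} Let the eigenvalues fill $[-a,b]$ with $0<a\le b$, in the sense of (H1)--(H3) below, let $k/m\to\theta\in(0,1)$, and let the shift be bounded. Then $\|\calE\|$ is asymptotically at least
\begin{equation}\label{eq:Phi}
\Phi(a,b,\theta)=\max\left\{\frac{2ab}{(1-\theta)(a+b)},\ \frac{ab}{\big(b-\theta(a+b)\big)_+}\right\},
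\end{equation}
and this value is attained (Theorems~\ref{thm:lower} and~\ref{thm:sharp}). The bound \emph{increases} with the number of samples. For arbitrary shifts, the bound $2ab/(a+b)$ remains valid.

\item \emph{An exact breakdown threshold.} Under the same assumptions, with a bounded shift, the error stays bounded below an explicit sampling ratio $\theta_c$. Above it, the error has diverging eigenvalues of both signs (Theorem~\ref{thm:threshold}). For Poisson control with bilinear elements, $\theta_c<3/8$, and $\theta_c$ is the ratio at which $Q$ ceases to be positive definite (Theorem~\ref{thm:poisson}).
\end{itemize}

Section~\ref{sec:gaps} relates the spectral gaps of $\calE$ to those of $\Delta$. Section~\ref{sec:interval} treats spectra that fill an interval. Section~\ref{sec:examples} applies the results to two Schur complements, and Section~\ref{sec:conclusions} states what is left open.

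We use the following notation. The spectral norm, the Frobenius norm and the spectral radius are $\|\cdot\|$, $\|\cdot\|_F$ and $\rho(\cdot)$, and $\succeq$ is the Loewner order. For a symmetric matrix $H$, the set of reciprocals of its nonzero eigenvalues is $\rsp(H)$. Thus $\|H\|\le t$ if and only if $\rsp(H)$ does not meet $(-1/t,1/t)$. We write $y_+=\max\{y,0\}$, and a positive number divided by zero is $+\infty$. ``With high probability'' means with probability tending to one as $m\to\infty$. A random variable $Y_m$ is \emph{asymptotically at least} $y\in(0,\infty]$ if $\PP(Y_m\le t)\to0$ for every $t<y$.

\section{Spectral gaps of the approximation error}\label{sec:gaps}

From now on, $\Delta$ is any symmetric matrix of rank greater than $k\ge1$. The distribution of $\Omega$ is orthogonally invariant, so we may take $\Delta=\diag(\lambda_1,\dots,\lambda_m)$. A zero eigenvalue of $\Delta$ only adds a zero row and column to $\calE$.

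\subsection{An auxiliary saddle-point matrix}\label{sec:aux}

In this subsection $\Delta$ is nonsingular and $X=\Delta^{-1}=\diag(x_1,\dots,x_m)$. For $z\in\R$, put
\[
\calK(z)=\begin{pmatrix}X-zI&\Omega\\ \Omega^T&-\varepsilon I\end{pmatrix}.
\]
For $1\le i\le m$, let $\calK_i(z)$ be $\calK(z)$ without its $i$th row and column.

Fix $z$. If more than $k$ of the $x_l$ equal $z$, then $\Omega^T$ annihilates a nonzero vector supported on these indices, and $\calK(z)$ is singular for every $\Omega$. Otherwise $\calK(z)$ and all $\calK_i(z)$ are nonsingular almost surely. Indeed, each determinant is a polynomial in the entries of $\Omega$. It is nonzero when the columns of $\Omega$ are large multiples of $k$ distinct coordinate vectors, chosen among the undeleted indices so as to include all those with $x_l=z$.

In particular, $\calK(0)$ and $Z$ are nonsingular almost surely. By block inversion, the leading $m\times m$ block of $\calK(0)^{-1}$ is $\calE$. The Woodbury formula then shows that $\calK(z)$ is nonsingular exactly when $z\notin\rsp(\calE)$, and that
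\begin{equation}\label{eq:inverse}
\calK(z)^{-1}=\begin{pmatrix}R(z)&F(z)\\ F(z)^T&G(z)\end{pmatrix},\qquad R(z)=\calE(I-z\calE)^{-1}.
\end{equation}
The nonzero eigenvalues of $R(z)$ are $1/(y-z)$ with $y\in\rsp(\calE)$. The equation $\calK\calK^{-1}=I$ gives
\begin{equation}\label{eq:blocks}
(X-zI)R+\Omega F^T=I,\qquad (X-zI)F+\Omega G=0,\qquad \Omega^TF=I+\varepsilon G .
\end{equation}
Define $w(z)=z+\tr G(z)$. Differentiating the inverse in \eqref{eq:inverse} yields $R'=R^2$ and $G'=F^TF$, and hence
\begin{equation}\label{eq:deriv}
R_{ii}'(z)\ge0,\qquad w'(z)=1+\|F(z)\|_F^2 .
\end{equation}

We will show that $w$ maps a gap of $\rsp(\calE)$, shortened at both ends, into a gap of $\rsp(\Delta)$. Two facts about Gaussian variables are needed.

\begin{lem}[{\cite[Theorem II.13]{DS}}]\label{lem:DS}
Let $\Gamma\in\R^{r\times k}$ be standard Gaussian, with $r\ge k$, and let $s\ge0$. Each of the events $\sigma_{\min}(\Gamma)<\sqrt r-\sqrt k-s$ and $\|\Gamma\|>\sqrt r+\sqrt k+s$ has probability at most $e^{-s^2/2}$.
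\end{lem}

\begin{lem}\label{lem:quad}
Let $H\in\R^{k\times k}$ be a fixed symmetric matrix, let $g\in\R^k$ be standard Gaussian, and let $u>0$. With probability at least $1-3e^{-u^2}$,
\begin{equation}\label{eq:quad}
|g^THg-\tr H|\le2u\|Hg\|+6u^2\|H\| .
\end{equation}
\end{lem}

\begin{proof}
Assume $H\ne0$. We use the Chernoff bounds of Laurent and Massart \cite[Lemma 1]{LM}, allowing weights of both signs. The function $-\frac12\log(1-2y)-y$ is at most $y^2/(1-2|y|)$ for $|y|<\frac12$, and at most $y^2$ for $y\le0$. After diagonalizing $H$, the first estimate gives
\[
\log\EE\,e^{\pm s(g^THg-\tr H)}\le\frac{s^2\|H\|_F^2}{1-2s\|H\|},\qquad 0<s<\frac1{2\|H\|}.
\]
With $s=u/(\|H\|_F+2u\|H\|)$, it follows that
\[
|g^THg-\tr H|\le2u\|H\|_F+2u^2\|H\|
\]
with probability at least $1-2e^{-u^2}$. The second estimate, applied to the lower tail of $g^TH^2g$, gives
\[
\|Hg\|^2\ge\|H\|_F^2-2u\|H^2\|_F\ge\|H\|_F^2-2u\|H\|\,\|H\|_F
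\]
with probability at least $1-e^{-u^2}$. This implies $\|H\|_F\le\|Hg\|+2u\|H\|$, and \eqref{eq:quad} follows.
\end{proof}

Both sides of \eqref{eq:quad} are homogeneous in $H$. The inequality therefore survives multiplication of $H$ by a scalar that depends on $g$, and this is how it will be used.

For the next two lemmas, fix an integer $r$ with $k<r\le m$, real numbers $z_1<z_2$, a margin $\eta>0$, and numbers
\begin{equation}\label{eq:delta}
\sigma=\frac{\sqrt r-\sqrt k}{2},\qquad
\delta\ge\frac{|\lambda_r|^{-1}+\max\{|z_1|,|z_2|\}+\eta}{\sigma\eta}.
\end{equation}
We consider the gap condition
\begin{equation}\label{eq:gapcond}
\rsp(\calE)\cap(z_1-\eta,\,z_2+\eta)=\emptyset .
\end{equation}
When it holds, we write $w_j=w(z_j)$. Let $\Omega_r$ consist of the first $r$ rows of $\Omega$.

\begin{lem}\label{lem:det}
If \eqref{eq:gapcond} holds and $\sigma_{\min}(\Omega_r)\ge\sigma$, then for all $z\in[z_1,z_2]$,
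\begin{equation}\label{eq:det}
\|R\|\le1/\eta,\qquad \|F\|\le\delta,\qquad \|G\|\le\eta\delta^2,\qquad
|\tr G|\le\sqrt k\,\eta\delta\,\|F\|_F .
\end{equation}
\end{lem}

\begin{proof}
The bound on $R$ follows from \eqref{eq:inverse} and \eqref{eq:gapcond}. Let $P=(\Omega_r^\dagger\ \ 0)\in\R^{k\times m}$. Then $P\Omega=I$ and $\|P\|\le1/\sigma$. Since $|x_i|\le|\lambda_r|^{-1}$ for $i\le r$, \eqref{eq:delta} gives
\[
\|P(X-zI)\|\le\frac{|\lambda_r|^{-1}+|z|}{\sigma}\le\eta\delta-\frac\eta\sigma .
\]
Multiplying the first two equations of \eqref{eq:blocks} by $P$, we obtain
\[
F^T=P-P(X-zI)R,\qquad G=-P(X-zI)F .
\]
The remaining bounds follow, the last one because $|\tr G|\le\sqrt k\,\|G\|_F$.
\end{proof}

\begin{lem}\label{lem:transfer}
Let $\calI\subseteq\{1,\dots,m\}$ and $1\le u\le1/(5\delta)$. Outside an event of probability at most $e^{-\sigma^2/2}+6|\calI|e^{-u^2}$, condition \eqref{eq:gapcond} implies \eqref{eq:det} and, for all $i\in\calI$,
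\begin{gather}
\big|R_{ii}(z_j)(x_i-w_j)-1\big|<5u\delta\qquad(j=1,2),\label{eq:local}\\
x_i\notin[w_1,w_2].\label{eq:avoid}
\end{gather}
\end{lem}

\begin{proof}
We may assume that $\calK(z_j)$ and all $\calK_i(z_j)$ are nonsingular almost surely, since otherwise \eqref{eq:gapcond} never holds. Let $g_i^T$ be the $i$th row of $\Omega$, and let $G_i(z_j)$ be the trailing $k\times k$ block of $\calK_i(z_j)^{-1}$. This block is independent of $g_i$. By Lemmas~\ref{lem:DS} and~\ref{lem:quad}, outside an event of the stated probability we have $\sigma_{\min}(\Omega_r)\ge\sigma$, and \eqref{eq:quad} holds for all pairs $(H,g)=(G_i(z_j),g_i)$ with $i\in\calI$ and $j=1,2$.

Now suppose \eqref{eq:gapcond}, so that \eqref{eq:det} holds. Fix $i\in\calI$ and $z=z_j$, and put $f=F^Te_i$. The $i$th column of $\calK$, without its diagonal entry, consists of zeros followed by $g_i$. Block inversion with respect to this column gives
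\[
R_{ii}\,(x_i-z-g_i^TG_ig_i)=1,\qquad f=-R_{ii}G_ig_i,\qquad G=G_i+ff^T/R_{ii}.
\]
Set $H=R_{ii}G_i=R_{ii}G-ff^T$. By \eqref{eq:det}, $\|Hg_i\|=\|f\|\le\delta$ and $\|H\|\le2\delta^2$. Moreover,
\[
R_{ii}(x_i-w_j)-1=g_i^THg_i-R_{ii}\tr G=g_i^THg_i-\tr H-\|f\|^2 .
\]
By homogeneity, \eqref{eq:quad} holds for this $H$. The modulus of the last expression is therefore at most
\[
2u\delta+12u^2\delta^2+\delta^2\le\left(2+\tfrac{13}5\right)u\delta<5u\delta ,
\]
which is \eqref{eq:local}.

Since $5u\delta\le1$, both products $R_{ii}(z_j)(x_i-w_j)$ are positive. If $x_i\in[w_1,w_2]$, this forces $R_{ii}(z_1)>0>R_{ii}(z_2)$. But $R_{ii}$ is nondecreasing on $[z_1,z_2]$ by \eqref{eq:deriv}. This proves \eqref{eq:avoid}.
\end{proof}

\subsection{Dimension-free lower bounds}\label{sec:free}

By \eqref{eq:deriv}, the interval $[w_1,w_2]$ is at least as long as $[z_1,z_2]$. Together with Lemma~\ref{lem:transfer}, this gives our first result.

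\begin{theorem}\label{thm:gap}
Let $\Delta$ be symmetric of rank at least $4k$, let $\varepsilon\in\R$, and let $\tau\ge1$. Put $t=\tau|\lambda_{4k}|$ and $L=33\tau/|\lambda_{4k}|$. If every closed subinterval of $[-L,L]$ of length $1/t$ meets $\rsp(\Delta)$, then
\[
\PP\big(\|\calE\|\le t\big)\le805\,\tau^2\exp\Big(-\frac{k}{1600\,\tau^2}\Big).
\]
\end{theorem}

\begin{proof}
After deleting zero eigenvalues, we may assume that $\Delta$ is nonsingular. Choose a minimal index set $\calI$ such that the points $x_i$, $i\in\calI$, meet all the intervals in the hypothesis. Any three consecutive points of this set span more than $1/t$, since otherwise the middle one could be dropped. Hence $|\calI|\le4Lt+2\le134\tau^2$.

Take
\[
r=4k,\qquad z_2=-z_1=\eta=\frac1{2t},\qquad \delta=\frac{8\tau}{\sqrt k},\qquad u=\frac{\sqrt k}{40\tau}.
\]
Then $\sigma=\sqrt k/2$, the quotient in \eqref{eq:delta} is $4(\tau+1)/\sqrt k\le\delta$, and $u=1/(5\delta)$. We may assume $u\ge1$, because otherwise the asserted bound exceeds one.

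The inequality $\|\calE\|\le t$ is exactly \eqref{eq:gapcond}. Suppose that it holds outside the exceptional event of Lemma~\ref{lem:transfer}. Then $w_2-w_1\ge1/t$ by \eqref{eq:deriv}, and \eqref{eq:det} gives
\[
|w_j|\le\frac1{2t}+k\eta\delta^2=\frac{1+64\tau^2}{2t}\le L .
\]
Thus $[w_1,w_2]$ contains some $x_i$ with $i\in\calI$, contrary to \eqref{eq:avoid}. Consequently,
\[
\PP(\|\calE\|\le t)\le e^{-k/8}+804\,\tau^2e^{-u^2}\le805\,\tau^2e^{-u^2}. \qedhere
\]
\end{proof}

\begin{cor}\label{cor:decay}
Let $\lambda_1,\lambda_2,\dots$ be nonzero real numbers whose moduli are nonincreasing and tend to zero, with $c_0=\inf_j|\lambda_{4j}/\lambda_j|>0$. Suppose that the positive terms and the negative terms form two infinite subsequences, in each of which the ratio of consecutive terms tends to one. Let $\Delta$ have the eigenvalues $\lambda_1,\dots,\lambda_m$. Then for every $\tau_0\ge1$ there are $c>0$ and $k_0$ such that
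\[
\PP\big(\|\calE\|\le\tau_0|\lambda_k|\big)\le e^{-ck}
\]
for all $k\ge k_0$, all $\varepsilon\in\R$, and all $m$ with $|\lambda_m|\le c|\lambda_k|$.
\end{cor}

\begin{proof}
Apply Theorem~\ref{thm:gap} with $\tau=\tau_0/c_0$, so that $t\ge\tau_0|\lambda_k|$. By the assumption on the ratios, the longest subinterval of $[-L,L]$ that contains no $1/\lambda_j$ has length $o(L)$ as $L\to\infty$. For large $k$ this is less than $1/t=L/(33\tau^2)$. If $c<c_0/(33\tau)$, then $|1/\lambda_m|>L$. Hence $m>4k$, and every $1/\lambda_j$ in $[-L,L]$ belongs to $\rsp(\Delta)$. It remains to take $c<1/(1600\tau^2)$ as well, and $k_0$ large.
\end{proof}

\begin{rem}\label{rem:event}
Suppose that $\EE[\,\|\calE\|\mid\Psi'\,]\le\frac12\tau_0|\lambda_k|$ for some event $\Psi'$. In the setting of Corollary~\ref{cor:decay}, Markov's inequality gives $\PP(\Psi')\le2e^{-ck}$. The right-hand side of \eqref{eq:LH} is less than $6|\lambda_k|$. For these spectra, therefore, no change of the conditioning event or of the constants turns \eqref{eq:LH} into a high-probability statement.
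\end{rem}

\begin{rem}
For the positive eigenvalues $j^{-2}$ and $\varepsilon=0$, one has $\EE\|\calE\|=O(\lambda_k)$ by \cite[Proposition 2.2]{FTU}. Now adjoin the negative eigenvalues $-e^{-\sqrt j}$. Only $O(\log^2k)$ of the $k$ leading eigenvalues are negative, yet Corollary~\ref{cor:decay} applies. A limiting spectral distribution would not detect these eigenvalues.

Theorem~\ref{thm:gap} also gives rates. Let $\lambda_j=(-1)^jj^{-2}$, $m\ge k^2$ and $\tau=\frac1{60}\sqrt{k/\log k}$. The gaps of $\rsp(\Delta)$ that meet $[-L,L]$ have length $O(\sqrt L)=O(k\sqrt\tau)$, whereas $1/t=16k^2/\tau$. Hence $\|\calE\|>\tau|\lambda_k|/16$ with probability tending to one as $k\to\infty$.
\end{rem}

\section{Spectra that fill an interval}\label{sec:interval}

We now consider a sequence of problems with $m\to\infty$, in which $\Delta$, $k$ and $\varepsilon$ may depend on $m$. The assumptions are as follows.
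\begin{enumerate}[label=(H\arabic*)]
\item $\lambda_{\min}(\Delta)\to-a$ and $\lambda_{\max}(\Delta)\to b$, where $0<a\le b$, and the largest distance $d_m$ between neighboring eigenvalues of $\Delta$ tends to zero.
\item The empirical distribution of the eigenvalues of $\Delta$ converges weakly to a probability measure $\nu$.
\item $k/m\to\theta$, where $0\le\theta<1-\nu(\{0\})$.
\end{enumerate}
The condition $a\le b$ is a normalization, since the signs of $\Delta$ and $\varepsilon$ can be reversed. The support of $\nu$ need not be all of $[-a,b]$. Some restriction like (H3) is needed, because $\calE=0$ when $\varepsilon=0$ and $k$ equals the rank of $\Delta$. The critical sampling ratio will be
\begin{equation}\label{eq:thetac}
\theta_c=\sup_{-1/b<s<1/a}\int\frac{s\lambda}{1+s\lambda}\,d\nu(\lambda).
\end{equation}
Since $-1<s\lambda\le b/a$ in this integral, we have $0\le\theta_c\le b/(a+b)$.

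In proving lower bounds, we may assume that $\Delta$ is nonsingular. Indeed, for fixed $m$ the error is almost surely continuous at $\Delta$. Zero eigenvalues can thus be replaced by nonzero numbers so small that (H1)--(H3) persist, $d_m$ at most doubles, and $\calE$ changes by at most $1/m$ with probability at least $1-1/m$.

\subsection{Bounds for the spectral norm}\label{sec:norm}

Let $J=(1/\lambda_{\min}(\Delta),\,1/\lambda_{\max}(\Delta))$ be the gap of $\rsp(\Delta)$ that contains zero. For $v\in J$, put
\[
N(v)=\frac1m\sum_{i=1}^m\frac1{x_i-v}.
\]

\begin{lem}\label{lem:N}
Under {\rm(H1)} and {\rm(H2)}, $\sup_{v\in J}\,(-vN(v))\le\theta_c+o(1)$.
\end{lem}

\begin{proof}
Fix $q\in(0,1)$. For $v\in J$ we have $1-qv\lambda_i\ge q(1-v\lambda_i)>0$, and so
\[
1+vN(v)=\frac1m\sum_i\frac1{1-v\lambda_i}\ge\frac qm\sum_i\frac1{1-qv\lambda_i}.
\]
For large $m$, the numbers $s=-qv$ lie in a fixed compact subset of $(-1/b,1/a)$. On this subset, $m^{-1}\sum_i(1+s\lambda_i)^{-1}$ converges uniformly to $\int(1+s\lambda)^{-1}d\nu\ge1-\theta_c$. Letting $q\to1$ proves the claim.
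\end{proof}

The next lemma shows that $J$ is the only gap available to $[w_1,w_2]$.

\begin{lem}\label{lem:asym}
Assume {\rm(H1)--(H3)}. Let $z_1<z_2$ and $\eta>0$ be bounded deterministic sequences with $d_m=o(z_2-z_1)$ and $\log m=o(m\eta^2)$. With high probability, \eqref{eq:gapcond} implies
\begin{equation}\label{eq:central}
[w_1,w_2]\subset J,\qquad w_2-w_1\ge z_2-z_1,\qquad w_j-z_j=O\big(k/(m\eta)\big).
\end{equation}
If $\varepsilon$ is bounded, it also implies
\begin{gather}
w_2-w_1\ge\Big(\frac1{1-\theta}-o(1)\Big)(z_2-z_1),\label{eq:stretch}\\
(z_j-w_j)N(w_j)=\theta+o(1)\quad\text{for each $j$ with $z_j\in J$.}\label{eq:fixed}
\end{gather}
All error terms have deterministic bounds.
\end{lem}

\begin{proof}
By (H2) and (H3), there is $\theta'\in(\theta,1)$ such that $|\lambda_r|$ is bounded away from zero for $r=\lceil\theta'm\rceil$ and large $m$. With equality in \eqref{eq:delta}, we then have $\sigma\asymp\sqrt m$ and $\eta\delta=O(m^{-1/2})$. Apply Lemma~\ref{lem:transfer} with $\calI=\{1,\dots,m\}$ and $u=\sqrt{2\log m}$. Both $u\delta$ and the exceptional probability tend to zero. Suppose that \eqref{eq:gapcond} holds outside the exceptional event.

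\textbf{Step I: Location of the interval.} The last two assertions in \eqref{eq:central} follow from \eqref{eq:deriv} and \eqref{eq:det}. The last bound in \eqref{eq:det} gives $|\tr G|=O(\|F\|_F)$. Hence $w'\ge c\,w^2$ on $[z_1,z_2]$, with a constant $c>0$.

By \eqref{eq:avoid}, $[w_1,w_2]$ contains no $x_i$. If it is not contained in $J$, it therefore lies entirely on one side of $J$. Then $[1/w_2,1/w_1]$ is a subinterval of $[\lambda_{\min}(\Delta),\lambda_{\max}(\Delta)]$ that contains no eigenvalue. Its length is
\[
\int_{z_1}^{z_2}\frac{w'}{w^2}\,dz\ge c\,(z_2-z_1),
\]
which exceeds $d_m$ for large $m$. This is impossible, so \eqref{eq:central} holds.

\textbf{Step II: Length of the interval.} Let $\varepsilon$ be bounded. The matrix $\Omega(\Omega^T\Omega)^{-1}\Omega^T$ is an orthogonal projector, so the third equation of \eqref{eq:blocks} gives
\[
F^TF\succeq(I+\varepsilon G)(\Omega^T\Omega)^{-1}(I+\varepsilon G).
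\]
Since $\|G\|\le\eta\delta^2\to0$, we obtain $w'\ge1+(1-o(1))\tr(\Omega^T\Omega)^{-1}$ on $[z_1,z_2]$. Each diagonal entry of $(\Omega^T\Omega)^{-1}$ is the reciprocal of a $\chi^2$ variable with $m-k+1$ degrees of freedom. The trace thus has mean $k/(m-k-1)$ and standard deviation $O(km^{-3/2})$. With high probability it is within $m^{-1/4}$ of its mean, which tends to $\theta/(1-\theta)$. This proves \eqref{eq:stretch}.

\textbf{Step III: The equation for $w_j$.} Taking traces in the first and third equations of \eqref{eq:blocks}, we find
\[
\sum_i(x_i-z_j)R_{ii}(z_j)=m-k-\varepsilon\tr G(z_j)=m\big(1-\theta+o(1)\big).
\]
By \eqref{eq:local}, the $i$th term is $(1+o(1))(x_i-z_j)/(x_i-w_j)$, uniformly in $i$. If $z_j\in J$, all these quotients are positive, because $w_j\in J$. Their average, which equals $1-(z_j-w_j)N(w_j)$, is therefore $1-\theta+o(1)$.
\end{proof}

These two lemmas lead to the main lower bound.

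\begin{theorem}\label{thm:lower}
Assume {\rm(H1)--(H3)}.
\begin{enumerate}[label={\rm(\roman*)}]
\item For any deterministic shifts, $\|\calE\|$ is asymptotically at least $2ab/(a+b)$. If $\theta=0$, it is asymptotically at least $b=\lim\|\Delta\|$.
\item Let $\varepsilon$ be bounded and $\theta>0$. If $\theta\ge\theta_c$, then $\|\calE\|\to\infty$ in probability. If $\theta<\theta_c$, then $\|\calE\|$ is asymptotically at least
\[
\max\left\{\frac{2ab}{(1-\theta)(a+b)},\ \frac a{1-\theta/\theta_c}\right\}.
\]
In both cases, $\|\calE\|$ is asymptotically at least $\Phi(a,b,\theta)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $t>0$ be such that $\PP(\|\calE\|\le t)$ does not tend to zero. Fix $\zeta\in(0,1/t)$, and take $z_2=-z_1=\zeta$ and $\eta=1/t-\zeta$. Then \eqref{eq:gapcond} says that $\|\calE\|\le t$. For infinitely many $m$, there is consequently an outcome for which the conclusions of Lemma~\ref{lem:asym} hold. We take limits along these $m$ and then let $\zeta\uparrow1/t$.

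(i) By \eqref{eq:central}, $2\zeta\le1/a+1/b$. If $\theta=0$, then $w_2\to\zeta$, and so $\zeta\le1/b$.

(ii) By \eqref{eq:central} and \eqref{eq:stretch}, $2\zeta\le(1-\theta)(1/a+1/b)$, which gives the first term of the maximum. Next, $w_2-w_1\ge2\zeta$ implies that $w_1\le-\zeta$ or $w_2\ge\zeta$. For the corresponding index $j$, the point $z_j$ lies between $0$ and $w_j$, and hence in $J$. Also $\zeta\le|w_j|\le1/a+o(1)$. Therefore \eqref{eq:fixed} and Lemma~\ref{lem:N} give
\[
\theta+o(1)=\Big(1-\frac\zeta{|w_j|}\Big)\big(-w_jN(w_j)\big)\le(1-a\zeta)\,\theta_c+o(1).
\]
Since $\theta>0$, this is impossible for $\theta\ge\theta_c$, so in that case no such $t$ exists. For $\theta<\theta_c$ it gives $1/\zeta\ge a/(1-\theta/\theta_c)$. The final assertion follows from $\theta_c\le b/(a+b)$.
\end{proof}

\subsection{Sharpness of the bound}\label{sec:sharp}

For $\theta\ge b/(a+b)$, the bound \eqref{eq:Phi} is infinite. For all smaller $\theta>0$, it is attained by matrices in which most eigenvalues coincide.

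\begin{theorem}\label{thm:sharp}
Let $0<a\le b$, $0<\theta<b/(a+b)$ and $\varepsilon=0$. There is a sequence satisfying {\rm(H1)--(H3)} for which $\|\calE\|\to\Phi(a,b,\theta)$ in probability.
\end{theorem}

\begin{proof}
Let $k=\lceil\theta m\rceil$ and $n=\lfloor\sqrt m\rfloor$, and let $c\in(0,b]$ be chosen below. Give $\Delta$ the $2n$ eigenvalues $-ja/n$ and $jb/n$, $1\le j\le n$, together with $m-2n$ copies of $c$. Then (H1)--(H3) hold, with $\nu$ the point mass at $c$. We can write $X=c^{-1}I+U\Theta U^T$, where $U$ has $2n$ orthonormal columns and $\Theta=\diag(x_i-1/c)$ is formed from the $2n$ eigenvalues listed first.

Let the columns of $V$ be an orthonormal basis of the null space of $\Omega^T$. Since $\calE\Omega=0$, the first equation of \eqref{eq:blocks} at $z=0$ gives the null-space formula
\[
\calE=V(V^TXV)^{-1}V^T .
\]
By orthogonal invariance, $U^TVV^TU$ has the distribution of $(\Gamma^T\Gamma)^{-1/2}\Gamma_1^T\Gamma_1(\Gamma^T\Gamma)^{-1/2}$, where $\Gamma\in\R^{m\times2n}$ is standard Gaussian and $\Gamma_1$ consists of its first $m-k$ rows. Lemma~\ref{lem:DS} therefore shows that $\|U^TVV^TU-(1-\theta)I\|\to0$ in probability.

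By Ostrowski's theorem \cite[Theorem 4.5.9]{HJ}, congruence by a nonsingular matrix multiplies each ordered eigenvalue by a factor between the extreme squared singular values of that matrix. We apply it to $\Theta$ and $(U^TVV^TU)^{1/2}$. The eigenvalues of $V^TXV$ are then $1/c$ and the numbers
\[
q_ix_i+(1-q_i)/c,\qquad\text{where }\max_i|q_i-(1-\theta)|\to0\text{ in probability}.
\]
Each $x_i$ is at most $-1/a$ or at least $1/b$, and both values occur. Moreover, $1/c\ge(1-\theta)/b+\theta/c$. Hence
\begin{equation}\label{eq:limit}
\frac1{\|\calE\|}\to\min\left\{\frac{1-\theta}a-\frac\theta c,\ \frac{1-\theta}b+\frac\theta c\right\}
\end{equation}
in probability, provided that the first entry is positive.

If $\theta\le(b-a)/(a+b)$, take $c=2\theta ab/((1-\theta)(b-a))$, which lies in $(0,b]$. Both entries in \eqref{eq:limit} then equal $(1-\theta)(a+b)/(2ab)$. Otherwise take $c=b$. The minimum is then its first entry, $(b-\theta(a+b))/(ab)>0$. In either case, the limit of $\|\calE\|$ is one of the two terms in \eqref{eq:Phi}. By Theorem~\ref{thm:lower}, it is the larger one.
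\end{proof}

\begin{rem}
Letting $\theta\to0$ shows that $2ab/(a+b)$ is the best bound independent of $\theta$ in Theorem~\ref{thm:lower}(i). The special form \eqref{eq:defect} allows no improvement either, because every symmetric indefinite $\Delta$ has that form. To see this, choose a symmetric $H$ with the inertia of $\Delta$, zero trace and $\|H\|<1$. After an orthogonal similarity, $H$ has zero diagonal. Then $E=I-H$ is SPD, and $E^{-1}-E_D^{-1}=H(I-H)^{-1}$ is congruent to $\Delta$.
\end{rem}

\subsection{The breakdown threshold}\label{sec:threshold}

It remains to show that divergence does not begin before $\theta_c$, and to determine its sign. We recall Gordon's escape theorem, in the form obtained from \cite[Corollary 1.2]{Go} and Gaussian concentration.

\begin{lem}\label{lem:gordon}
Let $\mathcal S$ be a nonempty closed subset of the unit sphere of $\R^m$, and let $\omega=\EE\max_{v\in\mathcal S}g^Tv$ for a standard Gaussian vector $g$. If $\omega<\sqrt{d-1}$, then a uniformly distributed subspace of codimension $d$ meets $\mathcal S$ with probability at most $\exp(-(\sqrt{d-1}-\omega)^2/2)$.
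\end{lem}

\begin{theorem}\label{thm:threshold}
Assume {\rm(H1)--(H3)}, and let $\varepsilon$ be bounded.
\begin{enumerate}[label={\rm(\roman*)}]
\item Let $\theta<\theta_c$. With high probability, $Z$ is definite with the sign of $\int\lambda\,d\nu$, and $\|\calE\|$ is bounded by a constant independent of $m$.
\item Let $\theta>\theta_c$, and let $t_m>0$ satisfy $t_md_m\to0$ and $t_m=o(\sqrt{m/\log m})$. With high probability,
\[
\lambda_{\max}(\calE)>t_m\qquad\text{and}\qquad\lambda_{\min}(\calE)<-t_m .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Choose $s$ for which the integral in \eqref{eq:thetac} exceeds $\theta$. Since $y/(1+y)\le y$ for $y>-1$, we have $s\int\lambda\,d\nu>0$. Choose $\kappa>0$ such that
\[
(1+\kappa)\int\frac{d\nu}{1+s\lambda}<1-\theta ,
\]
and let $\mathcal S$ be the set of unit vectors $v$ with $s\,v^T\Delta v\le\kappa$. For large $m$, the matrix $I+s\Delta$ is SPD, and every $v\in\mathcal S$ satisfies $v^T(I+s\Delta)v\le1+\kappa$. The Cauchy--Schwarz inequality gives
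\[
\omega\le\sqrt{(1+\kappa)\tr(I+s\Delta)^{-1}}\le\sqrt{m-k-1}-c\sqrt m
\]
with a constant $c>0$. By Lemma~\ref{lem:gordon}, the range of $\Omega$ misses $\mathcal S$ with high probability, and then $s\,\Omega^T\Delta\Omega\succeq\kappa\,\Omega^T\Omega$. By Lemma~\ref{lem:DS}, all singular values of $\Omega$ are of order $\sqrt m$ with high probability. Thus $sZ\succeq c'mI$ for a constant $c'>0$, and $\|\widehat\Delta\|\le\|\Delta\|^2\|\Omega\|^2\|Z^{-1}\|=O(1)$.

(ii) Increasing $t_m$ if necessary, we may assume that $t_m\to\infty$. Take $z_1=\eta=1/(3t_m)$ and $z_2=2\eta$. Lemma~\ref{lem:asym} applies, and \eqref{eq:gapcond} says that $\lambda_{\max}(\calE)\le t_m$. Suppose that this holds on the high-probability event of that lemma. Since $z_1\to0$, \eqref{eq:fixed} and Lemma~\ref{lem:N} give
\[
1-\theta+o(1)=\frac1m\sum_i\frac{1-z_1\lambda_i}{1-w_1\lambda_i}
\ge(1-o(1))\big(1+w_1N(w_1)\big)\ge1-\theta_c-o(1).
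\]
For large $m$, this contradicts $\theta>\theta_c$. The choice $z_1=-2\eta$, $z_2=-\eta$ treats $\lambda_{\min}(\calE)$ in the same way.
\end{proof}

\section{Examples}\label{sec:examples}

We now apply the results to two errors of the form \eqref{eq:defect}. In both cases, the threshold can be bounded by hand.

\begin{ex}\label{ex:poisson}
\textbf{The Poisson control problem \cite[Example 1]{LH}.} Here $A=2\beta M$, $B=-M$, $E=M$ and $C=K$, where $M$ and $K$ are the mass and stiffness matrices and $\beta>0$ is the regularization parameter. As in \cite{RDW}, we use bilinear elements on a uniform grid of width $h$ in the unit square, with $m=(1/h-1)^2$ interior nodes. Thus
\begin{gather*}
M=M_1\otimes M_1,\qquad K=K_1\otimes M_1+M_1\otimes K_1,\\
M_1=\tfrac h6\tridiag(1,4,1),\qquad K_1=\tfrac1h\tridiag(-1,2,-1).
\end{gather*}
The Schur complement, its uncorrected approximation and its corrected approximation are
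\[
T=\frac M{2\beta}+KM^{-1}K,\qquad Q_0=T-\Delta,\qquad Q=Q_0+\widehat\Delta=T-\calE .
\]
\end{ex}

\begin{theorem}\label{thm:poisson}
In Example~\ref{ex:poisson}, fix $\beta$ and $\varepsilon$, and let $h\to0$ with $k/m\to\theta\in[0,1)$. There is an absolute constant $\theta_c\in(0,3/8)$ such that each of the following holds with high probability.
\begin{enumerate}[label={\rm(\roman*)}]
\item If $\theta<\theta_c$, then $Q\succeq Q_0$, and so $Q$ is SPD.
\item If $\theta>\theta_c$, then $Q$ is indefinite, and $\lambda_{\min}(Q)<-t_m\|T\|$ for any given positive sequence $t_m=o(\sqrt{m/\log m})$.
\item For every $\theta$, we have $\rho(T^{-1}Q-I)\ge\rho(T^{-1}Q_0-I)$. The right-hand side tends to $5/4$.
\item For every $\theta$, we have $\|T-Q\|\ge\frac18\|T-Q_0\|$. This remains true if $\varepsilon$ depends arbitrarily on $h$.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Step I: The spectrum.} The two-dimensional sine transform diagonalizes $M$ and $K$. The frequencies are $\xi=(j_1\pi h,j_2\pi h)$ with $1\le j_1,j_2<1/h$. Put $c_l=\cos\xi_l$, $y_l=2+c_l$, and
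\[
p=y_1y_2\in[1,9],\qquad
q=4-c_1-c_2-2c_1c_2=3(y_1+y_2)-2p\in[0,6].
\]
The eigenvalues of $M$ and $K$ are $h^2p/9$ and $2q/3$, and $E_D=\frac49h^2I$. The eigenvalues of $h^2\Delta$ are therefore the grid values of
\[
\varphi(\xi)=q^2\Big(\frac4p-1\Big).
\]
This function is analytic and not identically zero. Hence $h^2\Delta$ has $d_m=O(h)=O(m^{-1/2})$ and satisfies (H2), where $\nu$ is the distribution of $\varphi$ under the uniform measure on $[0,\pi]^2$ and $\nu(\{0\})=0$.

From $(y_1-1)(y_2-1)\ge0$ we get $q\le3+p$. The function $(3+p)^2(4/p-1)$ decreases on $[1,4]$, so $b=\varphi(\pi,\pi)=48$. Also $\varphi\ge-20$, and $\varphi=-3.36$ at $(c_1,c_2)=(1,-\frac15)$. Thus $3.36\le a\le20$, and (H1) holds. We apply Section~\ref{sec:interval} to $h^2\Delta$ with the shift $h^2\varepsilon$, for which the error is $h^2\calE$.

\textbf{Step II: The threshold.} Write $\gamma=2/\pi$. On $[0,\pi/2]$, the means of $c_l$, $c_l^2$ and $1/y_l$ are $\gamma$, $\frac12$ and $2/(3\sqrt3)$. On $[\pi/2,\pi]$ they are $-\gamma$, $\frac12$ and $4/(3\sqrt3)$. Using
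\[
\varphi=36\Big(\frac{y_1}{y_2}+\frac{y_2}{y_1}\Big)+72+16y_1y_2-48(y_1+y_2)-q^2,
\]
we obtain the means of $\varphi$ over the four quarters of $[0,\pi]^2$:
\begin{align*}
[0,\pi/2]^2:&\quad 32\sqrt3-74+(16\sqrt3-20)\gamma+30\gamma^2<-1.5,\\
\text{each mixed quarter}:&\quad 48\sqrt3-74+8\sqrt3\,\gamma-30\gamma^2<5.81,\\
[\pi/2,\pi]^2:&\quad 64\sqrt3-74-(32\sqrt3-20)\gamma+30\gamma^2<26.5 .
\end{align*}
The overall mean is $48\sqrt3-74>0$. Hence $\theta_c>0$, and only $0<s<1/a<0.3$ matters in \eqref{eq:thetac}. For such $s$, the integrand is increasing and concave in $\lambda$. Jensen's inequality on each quarter bounds the integral by
\[
\psi(s)=-\frac14\,\frac{1.5s}{1-1.5s}+\frac12\,\frac{5.81s}{1+5.81s}+\frac14\,\frac{26.5s}{1+26.5s}.
\]
This function is concave on $[0,0.3]$, with $\psi(0.2)<0.372$ and $0<\psi'(0.2)<0.024$. Therefore $\theta_c<0.3744<3/8$.

\textbf{Step III: The four assertions.} Since $\int\lambda\,d\nu>0$, Theorem~\ref{thm:threshold}(i) gives $\widehat\Delta\succeq0$ for $\theta<\theta_c$, which is (i). Since $h^2\|T\|$ is bounded and $Q=T-\calE$, Theorem~\ref{thm:threshold}(ii) gives (ii).

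The eigenvalue of $T^{-1}Q_0$ at frequency $\xi$ is a convex combination of $1$ and $p/4$. As $h\to0$, it tends to $p/4$ uniformly away from $\xi=0$. Thus the spectrum of $T^{-1}Q_0$ lies in $[\frac14,\frac94]$, and its maximum tends to $\frac94$. For small $h$, it follows that $\rho(T^{-1}Q_0-I)=\lambda_{\max}(T^{-1}Q_0)-1$. For $\theta<\theta_c$, assertion (iii) now follows from (i). For $\theta\ge\theta_c$, it follows from $\rho(T^{-1}\calE)\ge\|\calE\|/\|T\|$ and Theorem~\ref{thm:lower}(ii).

Finally, (iv) follows from Theorem~\ref{thm:lower}(i), because $2a/(a+b)\ge6.72/51.36>1/8$.
\end{proof}

\begin{ex}\label{ex:tri}
\textbf{A nearly diagonal block.} The threshold can be arbitrarily small when the diagonal approximation is accurate. Let $C=I$ and $E=\tridiag(\alpha/2,1,\alpha/2)$ with $0<\alpha<1$. Then $E_D^{-1}=I$ approximates $E^{-1}$ with relative error $\rho(E-I)<\alpha$. The eigenvalues of $\Delta$ are $\lambda=1/\mu-1$, where $\mu=1+\alpha\cos\xi$ and $\xi=j\pi/(m+1)$. Hence (H1) and (H2) hold, and $\nu(\{0\})=0$. We have
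\[
\frac{s\lambda}{1+s\lambda}=s(1-\mu)+\frac{s(1-s)(1-\mu)^2}{s+(1-s)\mu},
\]
where the last denominator equals $\mu(1+s\lambda)>0$. The first term has mean zero, which reflects the zero diagonal of $E-E_D$. The second term is positive only if $0<s<1$, and it is then at most $(1-\mu)^2$. Therefore $\theta_c\le\alpha^2/2$.

By Theorem~\ref{thm:threshold}(ii), for a bounded shift and any $\theta\in(\alpha^2/2,1)$, the corrected approximation $I+\widehat\Delta$ of $E^{-1}$ is indefinite with high probability. For $\alpha=0.1$, this covers every sampling ratio strictly between $0.005$ and $1$.
\end{ex}

\section{Conclusions}\label{sec:conclusions}

A spectral gap, which \cite{LH} uses to make \eqref{eq:LH} likely, cannot simply be dropped from the analysis of the Gaussian Nystr\"om correction. When the eigenvalues of the initial error fill an interval around zero, as in (H1)--(H3), no deterministic shift and no admissible sampling ratio brings the error asymptotically below $2ab/(a+b)$. For bounded shifts and positive sampling ratios, \eqref{eq:Phi} is the best lower bound in terms of $a$, $b$ and $\theta$, and \eqref{eq:thetac} is the exact ratio at which divergence begins.

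Several questions remain open. We do not claim that the constants in Theorem~\ref{thm:gap} or the rate in Theorem~\ref{thm:threshold}(ii) are optimal. Below the threshold, Theorem~\ref{thm:poisson} does not exclude some decrease in the condition number of $T^{-1}Q$, and it makes no statement about GMRES iteration counts. Finally, the proofs do not cover truncated cores, shifts chosen after seeing the sketch, or the implementation tested in \cite{LH}, which uses a sparse sketch, incomplete factorizations and a simplified core.

\end{document}
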